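\documentclass[english]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle|\,#2\right)}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\cyc}{\mathsf{m}}

\title{The Curse of Dimension in a Particle Method for\\ Fredholm Equations of the Second Kind, and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crucinio and Johansen solve Fredholm equations of the second kind with a particle approximation of a Wasserstein gradient flow, and suggest that the method may scale to high dimension. We compute the invariant measure of their unregularized system exactly, for every number $N$ of particles. It is a Markov chain indexed by a random mapping. For the $d$-fold product of any non-trivial reversible kernel, the worst-case bias has exact order $\min(1,\tau^d/N)$ with an explicit $\tau>1$, and below this threshold the particles forget the forcing. In the Gaussian example the failure occurs in a time of order one, from every initial condition and for all values of the regularization parameters. The cause is the cycles of the mapping, and one log-determinant term in the potential removes them. At equilibrium the corrected system has mean squared error $O(1/N)$ uniformly over kernels and dimensions. For a broad class of kernels, an annealed version reaches any given accuracy at a cost polynomial in $d$.
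\end{abstract}

\section{Introduction}

We study the Fredholm integral equation of the second kind
\begin{equation}\label{eq:fe}
\pi(x)=\varphi(x)+\lambda\int_{\R^d}k(x,y)\pi(y)\,\dd y=:\varphi(x)+\lambda K\pi(x),
\end{equation}
whose unknown $\pi$ is a probability density. Quadrature methods for \eqref{eq:fe} need a grid, so Monte Carlo alternatives such as \cite{djt} are of interest when $d$ is large. Building on work for equations of the first kind \cite{cddj}, Crucinio and Johansen \cite{cj} follow the Wasserstein gradient flow of
\[
\mathcal F_\alpha^\eta(\mu)=\KL{\mu}{\varphi+\lambda K\mu+\eta}+\alpha\KL{\mu}{\pi_0},
\]
where $\alpha,\eta$ are regularization parameters and $\pi_0$ is a reference density. Their particle system is
\begin{equation}\label{eq:ips}
\dd X_t^i=\Big\{\nabla_{x_i}\sum_{l=1}^N\log\big(S_l(X_t)+\eta\big)+\alpha\nabla\log\pi_0(X^i_t)\Big\}\dd t+\sqrt{2(1+\alpha)}\,\dd B_t^i,
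\end{equation}
where
\[
S_l(x)=\varphi(x_l)+\frac\lambda N\sum_{j=1}^Nk(x_l,x_j).
\]
For $\alpha,\eta>0$ they prove, without a rate, that the stationary law of a particle converges to the minimizer of $\mathcal F^\eta_\alpha$ as $N\to\infty$. Their experiments are one-dimensional. In \cite[Section 6]{cj} they express the belief that the method can handle higher-dimensional problems. To decide this, one has to know how many particles it needs.

We answer that question and then modify the method so that the answer no longer depends on $d$.
\begin{enumerate}[label=(\roman*)]
\item For $\alpha=\eta=0$ the invariant measure of \eqref{eq:ips} is exactly solvable. Its marginal is a damped von Neumann series with a spurious source term (Theorem~\ref{thm:exact}).
\item The bias is bounded above and below in terms of the traces of the powers of $K$ (Theorem~\ref{thm:bias}). For product kernels this gives a sharp, exponentially large threshold for $N$ (Corollary~\ref{cor:product}).
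\item In the Gaussian example of \cite{cj} we find the exact profile of the transition. We also show that no initialization, and no fixed choice of $\alpha$ and $\eta$, avoids an exponential number of particles (Theorem~\ref{thm:gauss}).
\item Adding a log-determinant to the potential gives the Monte Carlo rate with a constant that depends on $\lambda$ alone (Proposition~\ref{prop:corrected}). With annealing, the whole algorithm has cost polynomial in $d$ (Theorem~\ref{thm:anneal}).
\end{enumerate}

General results on mean-field Gibbs measures give rates in $N$ \cite{lacker,renwang}, or functional inequalities uniform in $N$ \cite{bbd,monmarche}, for a fixed interaction. Their constants depend on the interaction, and they do not locate the value of $N$ at which the mean-field description becomes valid. Exponential sample sizes are familiar for particle filters \cite{bbl}, where the cause is degeneracy of importance weights. Here the particles carry no weights and the mechanism is different.

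Several of our tools come from elsewhere. Dembo, M\"orters and Sheffield \cite{dms} proved large deviation principles for finite Markov chains indexed by random trees. For uniform trees their rate function contracts to $\KL{\mu}{K\mu}$. Cycle weights given by traces appear in the theory of the ideal Bose gas; see \cite{buv}. Jebara \cite{jebara} used the matrix-tree theorem to build an exchangeable likelihood from a Markov kernel, and our corrected density is the forest version of that likelihood. The comparison of annealed Langevin dynamics with a curve of small Wasserstein action is due to Guo, Tao and Chen \cite{gtc}. To our knowledge these ideas have not previously been connected with \eqref{eq:ips}.

Section~\ref{sec:exact} computes the invariant measure and Section~\ref{sec:number} derives the required number of particles. Section~\ref{sec:corrected} treats the corrected system. The proofs are in the appendices.

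\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $[N]=\{1,\dots,N\}$, and $(N)_m=N(N-1)\cdots(N-m+1)$. The total variation distance is $\tv{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$, and $\W_p$ is the Wasserstein distance of order $p\in[1,\infty]$. Measures and their densities share a symbol, and $\mu(g)=\int g\,\dd\mu$. The empirical measure of $X=(X^1,\dots,X^N)$ is $\mu^N$, with a time index where needed. The $n$-particle marginal of an exchangeable law $\Pi$ is $\Pi^{(n)}$. The gradients of $k$ in its two arguments are $\nabla_1k$ and $\nabla_2k$.

\section{The Invariant Measure of the Particle System}\label{sec:exact}

\subsection{Setting}

\begin{assumption}\label{ass:markov}
We have $\lambda\in(0,1)$ and $\varphi=(1-\lambda)\nu$, where $\nu$ is a smooth positive probability density. The kernel $k$ is smooth, positive and bounded, and $\int k(x,y)\,\dd x=1$ for every $y$.
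\end{assumption}

The normalization of $k$ is dictated by the method. The first variation of $\mathcal F_0^0$ at a positive solution of \eqref{eq:fe} is $y\mapsto1-\lambda\int k(x,y)\,\dd x$. So the solution can be a critical point only if this integral is constant, and a constant can be absorbed into $\lambda$. Under Assumption~\ref{ass:markov} the solution is the von Neumann series
\begin{equation}\label{eq:neumann}
\pi=(1-\lambda)\sum_{j\ge0}\lambda^jK^j\nu .
\end{equation}
Let $k_1=k$ and $k_{\ell+1}(x,y)=\int k(x,z)k_\ell(z,y)\,\dd z$. The diagonal and the trace of $K^\ell$ are
\[
D_\ell(x)=k_\ell(x,x),\qquad t_\ell=\int D_\ell(x)\,\dd x .
\]

\begin{assumption}\label{ass:trace}
For every $\ell\ge1$, $t_\ell<\infty$.
\end{assumption}

When $\alpha=\eta=0$, the system \eqref{eq:ips} is the Langevin diffusion of
\begin{equation}\label{eq:gibbs}
\Pi_N(x)=Z_N^{-1}\prod_{i=1}^NS_i(x).
\end{equation}
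The proof of Theorem~\ref{thm:exact} shows that Assumption~\ref{ass:trace} is equivalent to $Z_N<\infty$ for all $N$. The Langevin diffusion of a smooth positive probability density is recurrent and does not explode \cite[Ch.~11]{grigoryan}, and its law converges to that density from any initial condition \cite[Ch.~4]{khasminskii}. Thus $\Pi_N$ describes the output of the unregularized method when it is run to convergence.

\subsection{Random Mappings}

A \emph{mapping} is a function $f:[N]\to[N]\cup\{0\}$. We call $f(i)$ the parent of $i$, and the parent $0$ stands for the forcing. The orbit $i,f(i),f(f(i)),\dots$ either reaches $0$ or enters a cycle. A mapping without cycles is a \emph{forest}. Let $c_\ell(f)$ be the number of cycles of length $\ell$, and let $\cyc=\sum_\ell\ell c_\ell$ be the number of vertices on cycles. Give $f$ the weight
\begin{equation}\label{eq:weight}
W(f)=\prod_ip_{f(i)}\prod_\ell t_\ell^{c_\ell(f)},\qquad p_0=1-\lambda,\quad p_1=\dots=p_N=\lambda/N .
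\end{equation}
Finally, define $q_m$, $w_m$ and $h_m$ by
\[
q_m=1-\lambda+\frac{\lambda m}N,\qquad w_m=\frac{(N)_m}{N^m}\,q_m,\qquad\sum_{m\ge0}h_mz^m=\exp\Big(\sum_{\ell\ge1}\frac{\lambda^\ell t_\ell}{\ell}z^\ell\Big),
\]
the last being an identity of formal power series. Note that $w_m=0$ for $m>N$.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{ass:markov} and~\ref{ass:trace}, $\Pi_N$ is the law of the following configuration.
\begin{enumerate}[label=\arabic*.]
\item Draw a mapping $f$ with probability proportional to $W(f)$.
\item Independently on each cycle $C$, draw $(X^i)_{i\in C}$ from the density $t_{|C|}^{-1}\prod_{i\in C}k(x_i,x_{f(i)})$.
\item Draw the other particles, parents first: $X^i\sim\nu$ if $f(i)=0$, and $X^i\sim k(\cdot,X^{f(i)})$ otherwise.
\end{enumerate}
Moreover $Z_N=\sum_mw_mh_m$ and, with $r_n=Z_N^{-1}\sum_mw_{m+n}h_m$,
\begin{equation}\label{eq:marginal}
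\Pi_N^{(1)}=\sum_{j\ge0}\lambda^jK^j\Big(r_{j+1}\,\varphi+\frac1N\sum_{\ell\ge1}r_{j+\ell}\,\lambda^\ell D_\ell\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Compared with \eqref{eq:neumann}, formula \eqref{eq:marginal} has damping factors $r_n$ and an extra source built from the diagonals $D_\ell$. Neither depends on $\nu$. The extra source has a factor $1/N$, but its mass involves the traces $t_\ell$, which grow exponentially with the dimension for product kernels.

\section{The Number of Particles}\label{sec:number}

\subsection{Two-Sided Error Bounds}

Let $u_N=\E[\cyc]/N$ be the expected fraction of particles on cycles, and let
\[
\mathcal B_N=\sup_\nu\tv{\Pi_N^{(1)}-\pi}
\]
be the largest bias over the forcings allowed by Assumption~\ref{ass:markov}. Up to a term of order $1/N$, these two quantities are comparable for every kernel.

\begin{theorem}\label{thm:bias}
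Under Assumptions~\ref{ass:markov} and~\ref{ass:trace}, the following hold for every $N$.
\begin{enumerate}[label=(\alph*)]
\item The bias satisfies
\[
(1-\lambda)u_N-\frac1N\ \le\ \mathcal B_N\ \le\ \frac{u_N}{1-\lambda}+\frac1{(1-\lambda)^2N}.
\]
\item For every $\ell\ge1$,
\[
\frac{\lambda^\ell t_\ell}N\Big(1-u_N-\frac{\ell-1}N\Big)_+^\ell\ \le\ u_N\ \le\ \frac1{(1-\lambda)N}\sum_{n\ge1}\lambda^nt_n .
\]
\item For every measurable $g:\R^d\to[0,1]$,
\[
\E_{\Pi_N}|\mu^N(g)-\pi(g)|^2\le\frac{2u_N}{1-\lambda}+\frac4{(1-\lambda)^2N}.
\]
\item The marginals $\Pi_N^{(1)}$ obtained from any two choices of $\nu$ are within $1-u_N$ in total variation.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bias}.\end{proof}

\begin{corollary}\label{cor:product}
Let $\bar k$ be a kernel on $\R$ satisfying Assumptions~\ref{ass:markov} and~\ref{ass:trace}, with traces $\bar t_\ell$, and let $k=\bar k^{\otimes d}$. Suppose that $\tau=\max_\ell\bar t_\ell$ exists and exceeds $1$. Then there are $c,C>0$, depending only on $\bar k$ and $\lambda$, such that for all $N,d\ge C$
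\[
c\min\Big(1,\frac{\tau^d}N\Big)\le\mathcal B_N\le C\min\Big(1,\frac{\tau^d}N\Big).
\]
If $N\to\infty$ and $N/\tau^d\to0$, then $u_N\to1$.

The hypothesis on $\tau$ holds, with $\tau=\max(\bar t_1,\bar t_2)$, whenever $\bar k$ is reversible with respect to a probability density and $\bar k(\cdot,y)$ depends on $y$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:product}.\end{proof}

The failure below the threshold is not confined to a worst case. By Theorem~\ref{thm:bias}(d), the law of a particle becomes independent of the forcing. On the other hand, \eqref{eq:fe} shows that the solutions for $\nu$ and $\nu'$ are at distance at least $\frac{1-\lambda}{1+\lambda}\tv{\nu-\nu'}$. So the bias can tend to zero for at most one product forcing $\nu=\bar\nu^{\otimes d}$.

Deleting the self-interaction $j=l$ from $S_l$ does not solve the problem. It amounts to setting $D_1=0$ and $t_1=0$, which the proofs allow, and for reversible kernels the threshold becomes $\bar t_2^{\,d}$.

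\subsection{The Gaussian Example}

The $d$-dimensional version of the first experiment in \cite{cj} is\footnote{In \cite{cj} the arguments of $k$ are printed in the opposite order. We use the order for which the stated solution solves \eqref{eq:fe}.}
\begin{equation}\label{eq:ou}
k(x,y)=\Nor(x;ay,\sigma^2\Id),\qquad a\in(0,1),\quad\sigma^2=1-a^2,\qquad\nu=\pi=\Nor(0,\Id).
\end{equation}
Here $t_\ell=(1-a^\ell)^{-d}$. The results so far concern equilibrium without regularization, so one might hope to do better with a good starting point, a finite running time or $\alpha,\eta>0$. Part (b) below rules this out, even when the reference measure is the solution itself.

\begin{theorem}\label{thm:gauss}
Consider \eqref{eq:ou} with $\lambda\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item As $d\to\infty$, uniformly in $N\ge1$,
\[
\tv{\Pi_N^{(1)}-\pi}=\frac{\lambda}{\lambda+(1-\lambda)(1-a)^dN}+o(1).
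\]
\item Let $\pi_0=\pi$ and $\alpha\ge0$. There are $\epsilon,c,C>0$, depending only on $a,\lambda,\alpha$, with the following property. Let $\mathsf B=\{x:|x|^2\le(1+\epsilon)d\}$. For all $d$, $N$, $\eta\ge0$, $t\ge0$ and every initial law of \eqref{eq:ips},
\[
\E[\mu_t^N(\mathsf B)]\le C\big(e^{-ct}+Ne^{-cd}\big),\qquad\text{whereas}\qquad\pi(\mathsf B)\ge1-e^{-cd}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

The value $a=e^{-1/2}$ used in \cite{cj} gives a threshold $(1-a)^{-d}$ of about $2.5$ for $d=1$ and about $1.3\cdot10^8$ for $d=20$. This is why one-dimensional experiments do not reveal the effect.

The final smoothing step of \cite{cj}, which returns $\varphi+\lambda K\mu^N_t$, does not repair the output. If $y\notin\mathsf B$, Chebyshev's inequality shows that $k(\cdot,y)$ gives mass $O(1/d)$ to $\{|x|^2\le(1+a^2\epsilon/2)d\}$. The smoothed estimate therefore misplaces a mass close to $\lambda$.

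\section{A Corrected Particle System}\label{sec:corrected}

\subsection{Removing the Cycles}

Theorem~\ref{thm:bias} suggests keeping only the forests in the expansion of \eqref{eq:gibbs}. Their sum is a determinant. For $i,j\in[N]$ put
\begin{equation}\label{eq:Q}
Q_{i0}=\frac{\varphi(x_i)}{S_i},\qquad Q_{ij}=\frac{\lambda k(x_i,x_j)}{NS_i}.
\end{equation}
Let $Q=(Q_{ij})_{i,j\in[N]}$, and define
\begin{equation}\label{eq:corrected}
\tilde\Pi_N(x)=\frac{\det(\Id-Q(x))}{1-\lambda}\prod_{i=1}^NS_i(x).
\end{equation}

\begin{prop}\label{prop:corrected}
Under Assumption~\ref{ass:markov} alone, $\tilde\Pi_N$ is a positive probability density. It is the law of step 3 of Theorem~\ref{thm:exact} applied to a forest $f$ drawn with probability $(1-\lambda)^{-1}\prod_ip_{f(i)}$. For every measurable $g:\R^d\to[0,1]$,
\[
\tv{\tilde\Pi_N^{(1)}-\pi}\le\frac1{(1-\lambda)^2N},\qquad\E_{\tilde\Pi_N}|\mu^N(g)-\pi(g)|^2\le\frac4{(1-\lambda)^2N}.
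\]
\end{prop}
\begin{proof}See Appendix~\ref{app:corrected}.\end{proof}

With $G=(\Id-Q)^{-1}$, Jacobi's formula gives the drift $\tilde b=\nabla\log\tilde\Pi_N$ as
\begin{align}\label{eq:drift}
\tilde b_i={}&G_{ii}Q_{i0}\nabla\log\varphi(x_i)+\sum_j(G_{ii}-G_{ji})Q_{ij}\nabla_1\log k(x_i,x_j)\\
&+\sum_j(G_{jj}-G_{ij})Q_{ji}\nabla_2\log k(x_j,x_i).\notag
\end{align}
Replacing the three factors that involve $G$ by $1$ gives the drift of \eqref{eq:ips} with $\alpha=\eta=0$.

The correction is a finite-$N$ effect. Suppose, for instance, that $\lambda k(x,y)\le\kappa\varphi(x)$ and that the logarithmic gradients are bounded. The entries of $Q$ are then at most $\kappa/N$ and its row sums are at most $\kappa/(1+\kappa)$. So the entries of $G-\Id$ are at most $\kappa(1+\kappa)/N$, and the two drifts differ by $O(1/N)$ per particle. In this sense both systems discretize the same gradient flow.

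\subsection{Annealing and Euler--Maruyama Discretization}

It remains to reach $\tilde\Pi_N$. This density is a mixture over forests, and we make no claim that its Langevin diffusion mixes quickly. Instead we use the fact that \emph{the weights of the mixture depend on neither $k$ nor $\nu$}. When the interaction is switched on gradually, no mass has to pass from one forest to another. Such transfers are a known obstruction to annealing \cite{chenliu}; see \cite{gtc,bgsh} for Gaussian mixtures with constant weights.

\begin{assumption}\label{ass:path}
There are pairs $(\nu_s,k_s)$, $s\in[0,1]$, satisfying Assumption~\ref{ass:markov}, with $(\nu_s,k_s)=(\nu,k)$ at $s=1$ and $k_s(x,y)=\nu_0(x)$ at $s=0$. There are constants $M\ge1$ and $L\ge0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\W_2(\nu_s,\nu_{s'})\le M\sqrt d\,|s-s'|$ and
\[
\W_2\big(k_s(\cdot,y),k_{s'}(\cdot,y')\big)\le L|y-y'|+M(\sqrt d+|y|)\,|s-s'|;
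\]
\item $\int|x|^{12}K_s^j\nu_s(\dd x)\le(M^2d)^6$ for all $s\in[0,1]$ and $j\ge0$;
\item $\log k_s(x,y)$ is $C^2$ in $(s,x,y)$, and its gradient and Hessian have norm at most $M(d+|x|^2+|y|^2)$. The same holds for $\log\nu_s(x)$, with $y=0$ in the bound.
\end{enumerate}
\end{assumption}

Here, and from now on, the index of $k_s$ refers to this path. Let $\tilde\Pi_{N,s}$ and $\tilde b(s,\cdot)$ be \eqref{eq:corrected} and \eqref{eq:drift} for $(\nu_s,k_s)$. By Proposition~\ref{prop:corrected}, $\tilde\Pi_{N,0}=\nu_0^{\otimes N}$, so the particles can start independently. The annealed system on $[0,T]$ is
\begin{equation}\label{eq:sde}
\dd X_t=\tilde b(t/T,X_t)\,\dd t+\sqrt2\,\dd B_t,\qquad X_0\sim\nu_0^{\otimes N}.
\end{equation}
With $T=n_T\gamma$ and independent standard Gaussian vectors $\zeta_n$, its discretization is
\begin{equation}\label{eq:euler}
\hat X_{n+1}=\hat X_n+\gamma\,\tilde b(n\gamma/T,\hat X_n)+\sqrt{2\gamma}\,\zeta_{n+1},\qquad\hat X_0\sim\nu_0^{\otimes N}.
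\end{equation}
The output is the empirical measure $\hat\mu^N$ of $\hat X_{n_T}$.

\begin{theorem}\label{thm:anneal}
Let Assumption~\ref{ass:path} hold, and let $g:\R^d\to[0,1]$ be measurable.
\begin{enumerate}[label=(\alph*)]
\item Put $A_N=\sum_{j=0}^{N-1}\lambda^j(1+L+\dots+L^j)^2$. There is a constant $C$, depending only on $M$, such that for $\gamma\le1$
\[
\E|\hat\mu^N(g)-\pi(g)|^2\le\frac8{(1-\lambda)^2N}+C\Big(\frac{A_NNd}T+\gamma\,TN^7d^6\Big).
\]
\item Suppose also that $L<1$, that $\nu_0$ has moments of all orders, and that Assumption~\ref{ass:path}(a) holds with $\W_\infty$ in place of $\W_2$ and $M\sqrt d$ in place of $M(\sqrt d+|y|)$. Then the solution of \eqref{eq:sde} satisfies
\[
\E|\mu_T^N(g)-\pi(g)|^2\le\frac1{(1-\lambda)^4}\Big(\frac3N+\frac{M^2d}{2(1-L)^2T}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:anneal}.\end{proof}

\subsection{Implementation Guidelines}

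\paragraph{Cost.} A step of \eqref{eq:euler} uses $N^2$ evaluations of $\log k_s$ and its gradient, as in \cite{cj}, and one $N\times N$ matrix inversion. For a root mean squared error of order $\varepsilon$ it suffices to take
\[
N\asymp\frac1{(1-\lambda)^2\varepsilon^2},\qquad T\asymp\frac{A_NNd}{\varepsilon^2},\qquad\gamma\asymp\frac{\varepsilon^2}{TN^7d^6}.
\]
The number of particles does not depend on $d$, and the time $T$ is linear in $d$. The total cost is polynomial in $d$ for every $L$. If $\lambda L^2<1$, then $A_N$ is bounded and the cost is also polynomial in $1/\varepsilon$. We have not optimized the exponents in the step size.

\paragraph{Choice of the path.} Consider a nonlinear autoregression $k(x,y)=\Nor(x;\psi(y),\sigma^2\Id)$ with $\nu=\Nor(x_*,\sigma_*^2\Id)$. Suppose that $\psi$ is smooth and $L$-Lipschitz, with a bounded second derivative. Suppose also that $|\psi(y)|\le a|y|+\beta\sqrt d$ with $a<1$, and $|x_*|\le\beta\sqrt d$, with all constants independent of $d$. Take
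\[
k_s(\cdot,y)=\Nor\big(s\psi(y),\sigma^2\Id\big),\qquad\nu_s=\Nor\big(sx_*,(s\sigma_*+(1-s)\sigma)^2\Id\big).
\]
Then Assumption~\ref{ass:path} holds with $M$ independent of $d$. Part (a) follows by using the same Gaussian noise for both laws, part (b) from Minkowski's inequality and $a<1$, and part (c) by differentiation. This class contains \eqref{eq:ou}, and it requires neither product structure nor reversibility.

Theorem~\ref{thm:anneal}(b) applies if moreover $a=0$, $L<1$ and $\sigma_*=\sigma$. An example is $\psi(y)=L\tanh y$, taken coordinatewise, with $0<L<1$. There $\bar t_1>1$, because $x-L\tanh x$ has derivative in $(0,1)$. So by Theorem~\ref{thm:bias} the uncorrected system has a small worst-case bias only for exponentially large $N$.

\section{Discussion}

The particle system of \cite{cj} lets each particle be explained by any other, and so allows circular explanations. A cycle of length $\ell$ has weight $t_\ell$. When this is much larger than $N$, the cycles absorb the particles and the forcing is lost. Removing the cycles restores the Monte Carlo rate in every dimension.

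The results have some limits. The sharp threshold is proved at equilibrium with $\alpha=\eta=0$, and the lower bound for all initial laws and parameters is proved for \eqref{eq:ou} only. We assume $\lambda<1$. Homogeneous equations are covered when the kernel satisfies a Doeblin minorization, since moving part of the minorant into the forcing leaves \eqref{eq:ips} unchanged. Finally, if $\nu$ and $k(\cdot,y)$ can be sampled directly, it is cheaper to simulate \eqref{eq:neumann}. Theorem~\ref{thm:anneal} concerns the gradient flow method, which after initialization uses only densities and their gradients.

\appendix

\section{The Invariant Measure}\label{app:exact}

\subsection{Auxiliary Results}

We use the directed matrix-tree theorem \cite{tutte} in the following form. For non-negative numbers $e_{ij}$, with $i\in[n]$ and $j\in[n]\cup\{0\}$,
\begin{equation}\label{eq:mt}
\det\Big(\mathbf 1_{i=j}\sum_{l=0}^ne_{il}-e_{ij}\Big)_{i,j\in[n]}=\sum_{f\text{ forest}}\ \prod_{i=1}^ne_{i,f(i)} .
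\end{equation}
In the next lemma the $t_\ell$ may be arbitrary non-negative numbers, with $0^0=1$.

\begin{lemma}\label{lem:restriction}
We have $\sum_fW(f)=\sum_mw_mh_m=:Z$. If $f$ has law $W/Z$, then $\Prob(\cyc=m)=w_mh_m/Z$. Moreover, for $I\subset[N]$ of size $n$ and $f_0:I\to I\cup\{0\}$,
\[
\Prob(f|_I=f_0)=W(f_0)\,\frac{N^n}{(N)_n}\,r_n,\qquad r_n=\E\Big[\frac{w_{\cyc+n}}{w_\cyc}\Big],
\]
where $W(f_0)$ is \eqref{eq:weight} with the products restricted to $I$.
\end{lemma}
\begin{proof}
A cycle of an extension of $f_0$ lies either in $I$ or in its complement. Consider the extensions with $m$ vertices on cycles outside $I$. There are $(N-n)_m/\prod_\ell\ell^{c_\ell}c_\ell!$ ways to choose these cycles with $c_\ell$ of length $\ell$. Their total weight is therefore $(N-n)_mN^{-m}h_m$.

The other $N-n-m$ vertices must be mapped without creating a cycle. Merge $0$, $I$ and the chosen cycles into one root. By \eqref{eq:mt}, the total weight of these choices is the determinant of $\Id-\frac\lambda N\mathbf 1\mathbf 1^\top$ in dimension $N-n-m$, which is $q_{n+m}$. The extensions of $f_0$ thus have total weight
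\[
W(f_0)\sum_m\frac{(N-n)_m}{N^m}h_mq_{n+m}=W(f_0)\frac{N^n}{(N)_n}\sum_mw_{m+n}h_m .
\]
The case $I=\emptyset$ gives the first two claims, and division by $Z$ gives the third.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Expanding the product gives
\begin{equation}\label{eq:expand}
\prod_iS_i(x)=\sum_f\ \prod_ip_{f(i)}\prod_{i:f(i)=0}\nu(x_i)\prod_{i:f(i)\ne0}k(x_i,x_{f(i)}).
\end{equation}
In the term indexed by $f$, repeatedly integrate out a vertex that has no remaining child. By Assumption~\ref{ass:markov} each such integral equals $1$. Only the cycles are left, and a cycle of length $\ell$ integrates to $t_\ell$. So the term has mass $W(f)$, and after normalization it is the law described in steps 2 and 3. This proves the representation, and Lemma~\ref{lem:restriction} gives $Z_N$.

Now follow the orbit of $1$. It can visit $j+1$ vertices and then reach $0$ in $(N-1)_j$ ways, each of weight $(1-\lambda)(\lambda/N)^j$. By Lemma~\ref{lem:restriction} this event has probability
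\begin{equation}\label{eq:depth}
(1-\lambda)\lambda^jr_{j+1},
\end{equation}
and on it $X^1\sim K^j\nu$.

Otherwise the orbit visits $j\ge0$ vertices and then a cycle of length $\ell$. This can happen in $(N-1)_{j+\ell-1}$ ways, each of weight $(\lambda/N)^{j+\ell}t_\ell$. The probability is $\lambda^{j+\ell}t_\ell r_{j+\ell}/N$, and then $X^1\sim K^jD_\ell/t_\ell$. Summing over both cases gives \eqref{eq:marginal}.\qed

\section{Error Bounds at Equilibrium}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

For $m\le N$ put $y_{m,n}=\prod_{i=0}^{n-1}(1-\frac{m+i}N)_+$. Then $w_{m+n}/w_m=y_{m,n}q_{m+n}/q_m$. Whenever $y_{m,n}\ne0$, the ratio $q_{m+n}/q_m$ lies in $[1,(1-\lambda)^{-1}]$. Hence
\begin{equation}\label{eq:r}
1-nu_N-\frac{n^2}{2N}\le\E[y_{\cyc,n}]\le r_n\le\frac1{1-\lambda}.
\end{equation}

\emph{Part (b).} By symmetry, $u_N$ is the probability that $1$ lies on a cycle. The case $j=0$ at the end of Appendix~\ref{app:exact} gives $u_N=N^{-1}\sum_\ell\lambda^\ell t_\ell r_\ell$. The upper bound follows from \eqref{eq:r}. For the lower bound keep one term, use $y_{m,\ell}\ge(1-\frac{m+\ell-1}N)_+^\ell$, and apply Jensen's inequality.

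\emph{Upper bound in (a), and part (c).} Fix $n\le N$ and $j_1,\dots,j_n\ge0$, and let $J=\sum_i(j_i+1)$. Consider the event that the orbits of $1,\dots,n$ are disjoint in $[N]$ and reach $0$ after visiting $j_1+1,\dots,j_n+1$ vertices. On this event $(X^1,\dots,X^n)\sim\bigotimes_iK^{j_i}\nu$. For $J\le N$, Lemma~\ref{lem:restriction} gives its probability as
\[
(N-n)_{J-n}(1-\lambda)^n\Big(\frac\lambda N\Big)^{J-n}\frac{N^J}{(N)_J}\,r_J\ \ge\ r_J\prod_i(1-\lambda)\lambda^{j_i}.
\]
The lower bound also holds for $J>N$, since then $r_J=0$.

By \eqref{eq:neumann}, $\pi^{\otimes n}$ is the mixture of the same product laws with weights $\prod_i(1-\lambda)\lambda^{j_i}$. Under those weights $J$ is a sum of $n$ independent geometric variables, with $\E J=n/(1-\lambda)$ and $\E J^2\le n(n+1)/(1-\lambda)^2$. Comparing the two mixtures and using \eqref{eq:r},
\begin{equation}\label{eq:chaos}
\tv{\Pi_N^{(n)}-\pi^{\otimes n}}\le\E(1-r_J)_+\le\frac{nu_N}{1-\lambda}+\frac{n(n+1)}{2(1-\lambda)^2N}.
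\end{equation}
The case $n=1$ is the upper bound in (a).

For (c) we may assume $N\ge2$. Put $\bar g=g-\pi(g)$. The function $\bar g\otimes\bar g$ has oscillation at most $1$ and mean zero under $\pi^{\otimes2}$. Hence $\E|\mu^N(\bar g)|^2\le1/N+\tv{\Pi_N^{(2)}-\pi^{\otimes2}}$, and \eqref{eq:chaos} gives (c).

\emph{Lower bound in (a).} Take $\nu=\Nor(0,\epsilon^4\Id)$ and let $A$ be the centred ball of radius $\epsilon$. As $\epsilon\to0$ we have $\nu(A)\to1$, while $K^j\nu(A)\le\|k\|_\infty\mathrm{Leb}(A)\to0$ uniformly in $j\ge1$. The terms of \eqref{eq:marginal} that contain $D_\ell$ add up to an integrable function which does not depend on $\nu$. Therefore $\pi(A)-\Pi_N^{(1)}(A)\to(1-\lambda)(1-r_1)$. The bound follows because
\[
r_1=\E\Big[\Big(1-\frac\cyc N\Big)\Big(1+\frac\lambda{Nq_\cyc}\Big)\Big]\le1-u_N+\frac\lambda{(1-\lambda)N}.
\]

\emph{Part (d).} Steps 1 and 2 of Theorem~\ref{thm:exact} do not involve $\nu$, and they determine $X^1$ with probability $u_N$.\qed

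\subsection{Proof of Corollary~\ref{cor:product}}\label{app:product}

We have $t_\ell=\bar t_\ell^{\,d}\le\tau^d$, so the upper bound follows from Theorem~\ref{thm:bias}(a,b) and $\mathcal B_N\le1$.

Fix $\ell$ with $\bar t_\ell=\tau$ and let $N\ge4\ell^2$. If $u_N\le1/(4\ell)$, then $(1-u_N-\frac{\ell-1}N)^\ell\ge(1-\frac1{2\ell})^\ell\ge\frac12$. So in all cases
\[
u_N\ge\min\Big(\frac1{4\ell},\frac{\lambda^\ell\tau^d}{2N}\Big).
\]
Theorem~\ref{thm:bias}(a) now gives the lower bound once $\min(N,\tau^d)$ is large. Theorem~\ref{thm:bias}(b) also gives
\[
1-u_N\le\lambda^{-1}(N/\tau^d)^{1/\ell}+(\ell-1)/N,
\]
which proves the claim about $u_N$.

Finally, suppose that $\bar k(x,y)\varrho(y)=\bar k(y,x)\varrho(x)$ for a probability density $\varrho$, which is necessarily positive. The symmetric kernel $\bar k(x,y)\sqrt{\varrho(y)/\varrho(x)}$ has squared Hilbert--Schmidt norm $\bar t_2$. Its operator is unitarily equivalent to a Markov operator on $L^2(\varrho)$, so its eigenvalues $\kappa_i$ lie in $[-1,1]$ and include $1$. For $\ell\ge2$ we get $\bar t_\ell=\sum_i\kappa_i^\ell\le\bar t_2$. Also $\bar t_2>1$ unless the operator has rank one, in which case $\bar k(x,y)=\varrho(x)$.\qed

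\subsection{Proof of Proposition~\ref{prop:corrected}}\label{app:corrected}

Apply \eqref{eq:mt} with $e_{i0}=\varphi(x_i)$ and $e_{ij}=\lambda k(x_i,x_j)/N$. The left side is $\det(\Id-Q)\prod_iS_i$. The right side is the sum \eqref{eq:expand} restricted to forests, which is positive.

Restricting to forests is the same as setting all $t_\ell=0$ in \eqref{eq:weight}. Lemma~\ref{lem:restriction} then gives the total mass $w_0=1-\lambda$, and $\cyc=0$. The proofs of \eqref{eq:chaos} and Theorem~\ref{thm:bias}(c) apply unchanged with $u_N=0$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\subsection{The Profile at Equilibrium}

Put $z_n=\lambda^nt_1r_n/N$. Since $K\pi=\pi$, formula \eqref{eq:marginal} reads
\[
\Pi_N^{(1)}=\beta\pi+\sum_{j\ge0,\,\ell\ge1}z_{j+\ell}\,\frac{t_\ell}{t_1}\,\frac{K^jD_\ell}{t_\ell},\qquad\beta=\frac{(1-\lambda)N}{\lambda t_1}\sum_{n\ge1}z_n .
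\]
Here $z_1\le1$, since it is a probability. Also $r_n\le r_1/(1-\lambda)$, because $w_{m+n}\le w_{m+1}/(1-\lambda)$. Hence $z_n\le\lambda^{n-1}/(1-\lambda)$ for all $N$ and $d$.

For $\ell\ge2$ we have $t_\ell/t_1\le(1+a)^{-d}$, so these terms have total mass at most $(1+a)^{-d}(1-\lambda)^{-3}$. It follows that $\beta+\sum_nz_n=1-o(1)$, and
\[
\sum_nz_n=\frac{\lambda t_1}{\lambda t_1+(1-\lambda)N}+o(1)
\]
uniformly in $N$. The distance to $\pi$ is at most $1-\beta$, which gives the upper bound.

For the lower bound, note that $K^jD_1/t_1=\Nor(0,v_j\Id)$ with $v_j=1+2a^{2j+1}/(1-a)$. Fix $J$ and $v\in(1,v_J)$. As $d\to\infty$, the set $\{|x|^2>vd\}$ has probability tending to $0$ under $\pi$, and to $1$ under $\Nor(0,v_j\Id)$ for each $j\le J$. The distance is therefore at least $\sum_{n\le J+1}z_n-o(1)$. Let $J\to\infty$ and use the geometric bound on $z_n$.\qed

\subsection{The Dynamics}

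In this subsection $Q_{i0}$ and $Q_{ij}$ are defined by \eqref{eq:Q} with $S_i+\eta$ in the denominators. The constants $c,C>0$ depend only on $a,\lambda,\alpha$ and may change from line to line. With $\xi_{ij}=x_i-ax_j$, the drift of \eqref{eq:ips} is
\[
b_i=-(\alpha+Q_{i0})x_i-\frac1{\sigma^2}\sum_jQ_{ij}\xi_{ij}+\frac a{\sigma^2}\sum_jQ_{ji}\xi_{ji}.
\]
It is smooth and has linear growth, so \eqref{eq:ips} has a unique global solution.

\paragraph{A Lyapunov function.} Put $\vartheta=(1+a/2)/(1+a)<1$ and $\theta=\vartheta\sigma^2=(1-a)(1+a/2)$. Choose $\epsilon\in(0,1)$ so small that $\Theta=\alpha+\vartheta+2\epsilon(1+\alpha)$ satisfies
\begin{equation}\label{eq:eps}
\Theta(1+3\epsilon)\le1+\alpha-\epsilon .
\end{equation}
With $z_0=(1+2\epsilon)d$, define
\[
\omega(z)=\frac1{\cosh(\epsilon(z-z_0)_+)},\qquad\chi(z)=\int_z^\infty\omega,\qquad V(x)=\frac1N\sum_i\chi(|x_i|^2).
\]
The function $\omega$ is $C^1$ and non-increasing, and $|\omega'|\le\epsilon\omega$. Since $e^{-z}\le1/\cosh z\le2e^{-z}$ for $z\ge0$, we also have $\chi\le(z_0+2/\epsilon)\omega\le Cd\,\omega$ on $[0,\infty)$.

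Write $\omega_i=\omega(|x_i|^2)$ and $R_i=\max(|x_i|,\sqrt d)$. The generator $\mathcal L$ of \eqref{eq:ips} satisfies
\begin{equation}\label{eq:gen}
\frac N2\mathcal LV\le\sum_i\omega_i\Big[\big(\alpha+2\epsilon(1+\alpha)+Q_{i0}\big)|x_i|^2-(1+\alpha)d\Big]+\frac1{\sigma^2}\sum_{i,j}Q_{ij}J_{ij},
\end{equation}
where $J_{ij}=\xi_{ij}\cdot(\omega_ix_i-a\omega_jx_j)$. We bound the terms containing $Q$ in three groups.

\paragraph{The forcing.} Since $S_i\ge\lambda k(x_i,x_i)/N$, we have $Q_{i0}\le\lambda^{-1}N\sigma^de^{-a|x_i|^2/(1+a)}$. Hence $Q_{i0}|x_i|^2\le CN\sigma^d$.

\paragraph{Pairs with $|\xi_{ij}|>\theta R_i$.} Here $(1-a)|x_i|\le|\xi_{ij}|/(1+a/2)$, so
\[
Q_{ij}\le\frac{k(x_i,x_j)}{k(x_i,x_i)}=\exp\Big(-\frac{|\xi_{ij}|^2-(1-a)^2|x_i|^2}{2\sigma^2}\Big)\le e^{-c|\xi_{ij}|^2}.
\]
The identity
\begin{equation}\label{eq:J}
J_{ij}=\omega_j|\xi_{ij}|^2+(\omega_i-\omega_j)\,\xi_{ij}\cdot x_i
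\end{equation}
gives $|J_{ij}|\le(1+1/\theta)|\xi_{ij}|^2$. Since $|\xi_{ij}|^2\ge\theta^2d$, we obtain $Q_{ij}J_{ij}\le Ce^{-cd}$.

\paragraph{Pairs with $|\xi_{ij}|\le\theta R_i$.} We claim that $J_{ij}\le\theta\omega_iR_i^2$. If $\omega_j\le\omega_i$, this follows from \eqref{eq:J} and $\theta<1$.

If $\omega_j>\omega_i$, then $|x_j|<|x_i|$ and $|x_i|^2>z_0$, so $R_i=|x_i|$. Since $\theta\le\sigma$,
\[
2a\,\xi_{ij}\cdot x_j=|x_i|^2-a^2|x_j|^2-|\xi_{ij}|^2\ge(\sigma^2-\theta^2)|x_i|^2\ge0 .
\]
Therefore
\[
J_{ij}=\omega_i|\xi_{ij}|^2-(\omega_j-\omega_i)\,a\,\xi_{ij}\cdot x_j\le\theta^2\omega_iR_i^2,
\]
which proves the claim.

\paragraph{Conclusion.} Insert these bounds in \eqref{eq:gen} and use $\sum_jQ_{ij}\le1$. This gives
\[
\frac N2\mathcal LV\le\sum_i\omega_i\big[\Theta R_i^2-(1+\alpha)d\big]+CN^2e^{-cd}.
\]
If $|x_i|^2\le(1+3\epsilon)d$, the bracket is at most $-\epsilon d$ by \eqref{eq:eps}. Otherwise $\omega_iR_i^2\le2|x_i|^2e^{-\epsilon(|x_i|^2-z_0)}\le Ce^{-cd}$. In both cases the $i$-th term is at most $-\epsilon d\,\omega_i+Ce^{-cd}$. Since $\chi\le Cd\,\omega$,
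\[
\mathcal LV\le-cV+CNe^{-cd}.
\]
The function $V$ is bounded by $Cd$ and has a bounded gradient. It\^o's formula thus yields $\E V(X_t)\le Cd\,e^{-ct}+CNe^{-cd}$ for every initial law. Finally, $\chi(|x|^2)\ge\epsilon d$ on $\mathsf B$, so $\mu_t^N(\mathsf B)\le V(X_t)/(\epsilon d)$. The bound on $\pi(\mathsf B)$ is the Chernoff bound for a chi-squared variable.\qed

\section{Proof of Theorem~\ref{thm:anneal}}\label{app:anneal}

\subsection{Auxiliary Results}

We use three published facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $1<p<\infty$, and let $(\rho_t)$ be a curve of laws with finite $p$-th moments that is $c$-Lipschitz for $\W_p$. Then there is a Borel field $v$ with $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ and $\|v_t\|_{L^p(\rho_t)}\le c$ for almost every $t$ \cite[Theorem 8.3.1]{ags}.
\item Suppose that a weakly continuous curve of laws solves $\partial_t\rho_t=\Delta\rho_t-\nabla\cdot(\rho_t\beta_t)$, with $\int_0^T\rho_t(|\beta_t|)\,\dd t<\infty$. Then $\dd Y_t=\beta_t(Y_t)\,\dd t+\sqrt2\,\dd B_t$ has a weak solution with $Y_t\sim\rho_t$ for all $t$ \cite[Theorem 2.5]{trevisan}.
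\item If $(e_t)$ is adapted, the law of $B+\int_0^\cdot e_t\,\dd t$ has relative entropy at most $\frac12\E\int_0^T|e_t|^2\dd t$ with respect to Wiener measure \cite[Proposition 1]{lehec}.
\end{enumerate}

\begin{lemma}\label{lem:speed}
Under Assumption~\ref{ass:path}, the curve $s\mapsto\tilde\Pi_{N,s}$ is $\Lambda$-Lipschitz for $\W_2$, with $\Lambda^2=4M^4A_NNd$. Under the hypotheses of Theorem~\ref{thm:anneal}(b), it is $\Lambda_\infty$-Lipschitz for every $\W_p$ with $2\le p<\infty$, where $\Lambda_\infty^2=M^2Nd/(1-L)^2$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:corrected} we can build $X\sim\tilde\Pi_{N,s}$ and $X'\sim\tilde\Pi_{N,s'}$ on the same forest. At each vertex use an optimal coupling of the two conditional laws given the parents. These couplings can be chosen measurably \cite[Corollary 5.22]{villani}.

Condition on the forest, and say that a vertex has depth $j$ if its orbit visits $j+1$ vertices before $0$. Let $e_j$ be the $L^2$ norm of $X^i-X'^i$ at a vertex of depth $j$, with $e_{-1}=0$. Assumption~\ref{ass:path}(a,b) gives
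\[
e_j\le Le_{j-1}+2M^2\sqrt d\,|s-s'|,\qquad\text{so}\qquad e_j\le2M^2\sqrt d\,(1+\dots+L^j)|s-s'|.
\]
By \eqref{eq:depth} and \eqref{eq:r}, a given vertex has depth $j$ with probability at most $\lambda^j$. Summing over depths and vertices proves the first claim.

For the second claim, the same recursion in $L^p$ gives $e_j\le M\sqrt d\,|s-s'|/(1-L)$. Minkowski's inequality in $L^{p/2}$ then bounds $\W_p^2$ by $N\sup_je_j^2$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $g:\R^d\to[0,1]$ be measurable and put $\Delta=\mu^N(g)-\tilde\Pi_N^{(1)}(g)$. Then
\[
\E_{\tilde\Pi_N}\exp\big(N(1-\lambda)^4\Delta^2\big)\le\sqrt2 .
\]
\end{lemma}
\begin{proof}
The Aldous--Broder theorem \cite{aldous,broder} concerns the edges by which a reversible random walk first enters each vertex. They form a spanning tree whose probability is proportional to the product of its conductances. As in \cite{cp}, apply it to the walk on $\{0,\dots,N\}$ that starts at $0$ and then takes independent values with law $p$. The conductances are $p_ip_j$, so the tree, oriented towards $0$, has the law of the forest in Proposition~\ref{prop:corrected}.

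Relabel the vertices in order of discovery, which does not change $\mu^N$. Vertex $1$ has parent $0$. After discovering $j\ge1$, the walk steps to a new vertex with probability $1-q_j$. Otherwise, the last old vertex it visits before the next discovery has law $p/q_j$ on $\{0,\dots,j\}$. So the parents are independent, and
\[
\Prob(f(j+1)=i)=p_i+(1-q_j)\mathbf 1_{i=j},\qquad0\le i\le j .
\]
Let $\delta_j$ be the expected number of descendants of $j$, including $j$. Then $\delta_N=1$ and
\[
\delta_j=1+(1-q_j)\delta_{j+1}+\frac\lambda N\sum_{i>j}\delta_i .
\]
We show by backward induction that $\delta_j\le q_j^{-2}$. Since $\frac\lambda Nq_i^{-2}\le q_{i-1}^{-1}-q_i^{-1}$ and $q_N=1$, the induction hypothesis gives
\[
\delta_j\le1+(1-q_j)q_j^{-2}+q_j^{-1}-1=q_j^{-2}.
\]

Reveal the pairs $(f(j),X^j)$ in order. Given the first $j-1$ pairs, the $j$-th affects the conditional expectation of $\sum_ig(X^i)$ only through the descendants of $j$. The $j$-th martingale increment therefore lies in an interval of length $\delta_j\le(1-\lambda)^{-2}$. Hoeffding's lemma gives
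\[
\log\E e^{z\Delta}\le\frac{z^2}{8N(1-\lambda)^4},\qquad z\in\R .
\]
Exponentiate and average over $z\sim\Nor(0,2N(1-\lambda)^4)$ to conclude.
\end{proof}

\subsection{Proof of Part (a)}

We follow the comparison argument of \cite{gtc}. Some extra care is needed because $\tilde b$ is not globally Lipschitz. Here $C$ depends only on $M$. We may assume $T\ge\Lambda$, since otherwise $\Lambda^2/T>1$ and the bound is trivial. In particular $T\ge1$.

\paragraph{A reference process.} Put $\rho_t=\tilde\Pi_{N,t/T}$ and $b_t=\tilde b(t/T,\cdot)=\nabla\log\rho_t$. Define
\[
H(x)=NM\big(d+2\max_i|x_i|^2\big),\qquad h=\sup_t\|H\|_{L^6(\rho_t)}.
\]
Assumption~\ref{ass:path}(b) gives $Nd\le h$ and $h^6\le CN^7d^6$.

We can write $\tilde\Pi_{N,s}(x)=\sum_f\Prob(f)e^{U_f(s,x)}$, where $\Prob(f)$ does not depend on $s$. By Assumption~\ref{ass:path}(c), the gradient and Hessian of $U_f$ in $(s,x)$ are bounded by $H$. The gradient of $\log\tilde\Pi_{N,s}$ is a weighted mean of the $\nabla U_f$. Its Hessian is the weighted mean of the $\nabla^2U_f$ plus the covariance of the $\nabla U_f$. They are thus bounded by $H$ and $2H^2$. Since $H$ is convex, with $\bar H=\max(H(x),H(x'))$ we obtain
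\begin{equation}\label{eq:lip}
|\tilde b(s,x)-\tilde b(s',x')|\le\min\big\{2\bar H,\ 2\bar H^2(|x-x'|+|s-s'|)\big\}.
\end{equation}

Lemma~\ref{lem:speed} and (F1) give a field $v$ with $\|v_t\|_{L^2(\rho_t)}\le\Lambda/T\le1$. Since $\Delta\rho_t=\nabla\cdot(\rho_tb_t)$, (F2) gives a process
\begin{equation}\label{eq:ref}
\dd Y_t=(b_t+v_t)(Y_t)\,\dd t+\sqrt2\,\dd B_t,\qquad Y_t\sim\rho_t .
\end{equation}

\paragraph{Comparison with the scheme.} Let $\underline t=\gamma\lfloor t/\gamma\rfloor$ and $E_t=b_t(Y_t)-b_{\underline t}(Y_{\underline t})$. The sequence $(Y_{n\gamma})$ satisfies the recursion \eqref{eq:euler}, driven by the increments of
\[
B+\frac1{\sqrt2}\int_0^\cdot\big(v_t(Y_t)+E_t\big)\dd t
\]
in place of Brownian increments. Apply (F3) conditionally on $Y_0$, and then the data processing inequality. This gives
\begin{equation}\label{eq:kl}
\KL{\tilde\Pi_N}{\mathrm{Law}(\hat X_{n_T})}\le\frac14\int_0^T\E|v_t(Y_t)+E_t|^2\dd t\le\frac{\Lambda^2}{2T}+\frac12\int_0^T\E|E_t|^2\dd t .
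\end{equation}

We have $|Y_t-Y_{\underline t}|+(t-\underline t)/T\le I_1+I_2$, where
\[
I_1=\gamma+\int_{\underline t}^tH(Y_r)\,\dd r+\sqrt2\,|B_t-B_{\underline t}|,\qquad I_2=\int_{\underline t}^t|v_r(Y_r)|\,\dd r .
\]
These satisfy $\|I_1\|_{L^6}\le Ch\sqrt\gamma$ and $\|I_2\|_{L^2}\le\gamma$. By \eqref{eq:lip},
\[
|E_t|\le2\bar H^2I_1+\min(2\bar H,2\bar H^2I_2),\qquad\text{so}\qquad|E_t|^2\le8\bar H^4I_1^2+8\bar H^3I_2,
\]
where now $\bar H=\max(H(Y_t),H(Y_{\underline t}))$. H\"older's inequality gives $\E|E_t|^2\le Ch^6\gamma\le C\gamma N^7d^6$.

Finally, for probability densities $P,P'$ and a function $0\le\Psi\le1$,
\[
P'(\Psi)\le2P(\Psi)+2\int\big(\sqrt P-\sqrt{P'}\big)^2\le2P(\Psi)+2\KL{P}{P'}.
\]
Take $P=\tilde\Pi_N$, $P'=\mathrm{Law}(\hat X_{n_T})$ and $\Psi=|\mu^N(g)-\pi(g)|^2$. Proposition~\ref{prop:corrected} and \eqref{eq:kl} complete the proof.\qed

\subsection{Proof of Part (b)}

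By Lemma~\ref{lem:speed}, every $\rho_t$ has moments of all orders. For each integer $p\ge2$, (F1) gives a field $v^{(p)}$ whose norm in $L^p(\rho_t\,\dd t/T)$ is at most $\Lambda_\infty/T$. Let $v$ be a weak $L^2$ limit along a subsequence $p\to\infty$. It solves the continuity equation, and all its $L^p$ norms are at most $\Lambda_\infty/T$. After a change on a null set, $|v|\le\Lambda_\infty/T$ everywhere.

Construct $Y$ as in \eqref{eq:ref} with this field. Since $v$ is bounded, Girsanov's theorem gives a probability $\mathbb Q$ under which $Y$ solves \eqref{eq:sde}, and
\[
\KL{\mathbb Q}{\Prob}=\frac14\E_{\mathbb Q}\int_0^T|v_t(Y_t)|^2\dd t\le\frac{\Lambda_\infty^2}{4T}.
\]
The drift of \eqref{eq:sde} is locally Lipschitz, so this is its unique solution in law. Thus $\KL{\mathrm{Law}(X_T)}{\tilde\Pi_N}\le\Lambda_\infty^2/(4T)$. The Donsker--Varadhan inequality and Lemma~\ref{lem:conc} give
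\[
N(1-\lambda)^4\,\E\big|\mu_T^N(g)-\tilde\Pi_N^{(1)}(g)\big|^2\le\frac{M^2Nd}{4(1-L)^2T}+\log\sqrt2 .
\]
By Proposition~\ref{prop:corrected}, the bias $|\tilde\Pi_N^{(1)}(g)-\pi(g)|$ is at most $\min\{1,(1-\lambda)^{-2}N^{-1}\}$, so its square is at most $(1-\lambda)^{-2}N^{-1}$. Combining the two bounds with $(x+y)^2\le2x^2+2y^2$ proves the claim.\qed

\end{document}
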